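# Action gaps in optimal value estimation: Sharp rates before the policy is identified

Claude

*Autonomous unpublished manuscript*

**Abstract.** Instance-optimal guarantees for estimating an optimal $Q$-function take effect once the sample is large enough to identify the optimal policy. We ask what an action gap $\Delta$ is worth before that point. For a discounted Markov decision process with effective horizon $H$, we introduce a localized version of the variance functional of Khamaru, Xia, Wainwright and Jordan, and show that it controls both the value error and the policy loss of the plug-in estimator. Suppose that the optimal chain visits a state at most $g(T)$ times in $T$ steps, on average. We prove that for $\Delta\le\varepsilon\le H\Delta$, the minimax number of samples per state-action pair for accuracy $\varepsilon$ is
$$\frac{H^2\,g(H\Delta/\varepsilon)}{\varepsilon\,\Delta},$$
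up to logarithmic factors. Thus every power rate between $N^{-1/2}$ and $N^{-1}$ occurs. For processes with no rare transitions, and no assumption on recurrence, the rate is $N^{-2/3}$.

## 1 Introduction

The worst-case cost of solving a discounted Markov decision process (MDP) from samples is well understood. With effective horizon $H$, accuracy $\varepsilon$ takes about $H^3/\varepsilon^2$ samples per state-action pair [AMK13, AKY20, LWC+20], and the logarithmic factor has recently been settled as well [ZC26].

Individual instances can be much easier. Khamaru, Xia, Wainwright and Jordan [KXWJ21] identified a variance functional $\nu$ that lower bounds the local minimax risk of estimating the optimal $Q$-function. They showed that variance-reduced $Q$-learning attains the error $\nu/\sqrt N$, up to logarithms. When the optimal policy is unique with gap $\Delta$, their guarantee requires $N\gtrsim H^3/\Delta^2$. Later work obtained the same leading term for other algorithms under gap or Lipschitz conditions [MKW+22, LYL+23], and reduced the required sample size for policy evaluation [BM24].

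These two theories describe opposite ends of a wide interval. An estimate with error below $\Delta/2$ reveals the optimal policy, after which the task is essentially policy evaluation. An error of $H\Delta$ tolerates a mistake of size $\Delta$ at every step. This paper determines the sample complexity in between, where the optimal policy is still unknown but most decisions must already be right.

Several earlier results show that a gap can help. Farahmand [Far11] and Hu, Kallus and Uehara [HKU21] use margin conditions to turn a value error into a smaller policy loss. Gap-dependent bounds for policy identification with a generative model appear in [ZKB19, AP21]. The closest work is that of Wang, Cui and Du [WCD22], who obtain a $1/(\varepsilon\Delta)$ dependence for finite-horizon offline problems, where no state is ever revisited. We show that revisits decide how much of this improvement survives. To our knowledge, the resulting intermediate rates are new.

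### 1.1 Some background

An MDP has finite state and action spaces $\mathcal X$ and $\mathcal U$, with $|\mathcal U|\ge2$ and $D=|\mathcal X||\mathcal U|$. Each pair $z=(x,u)$ has a transition law $P_z$ and a known reward $r(z)\in[-1,1]$. The discount factor is $\gamma\in[\frac12,1)$, and $H=1/(1-\gamma)$. For a function $f$ on states, $Pf(z)$ and $\operatorname{Var}(f)(z)$ denote its mean and variance under $P_z$.

Policies are deterministic. For a policy $\pi$, set
$$\mathbf P^\pi Q(z)=\sum_yP_z(y)Q(y,\pi(y)),\qquad \mathbf U^\pi=(\mathbf I-\gamma\mathbf P^\pi)^{-1}.$$
Its value functions are $Q^\pi=\mathbf U^\pi r$ and $V^\pi(x)=Q^\pi(x,\pi(x))$. We write $\pi^\star,Q^\star,V^\star$ for the optimal policy and its values. The MDP has *gap at least $\Delta$* if
$$V^\star(x)-Q^\star(x,u)\ge\Delta\qquad\text{whenever }u\ne\pi^\star(x).$$
When $\pi^\star$ is unique, this gap is at least the one used in [KXWJ21]. It never exceeds $2$, as one sees at a state minimizing $V^\star$, so we take $\Delta\in(0,1]$ throughout.

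We observe $N$ samples from each $P_z$, all independent, with empirical laws $\widehat P_z$. The *plug-in estimator* $(\widehat Q,\widehat V,\widehat\pi)$ consists of the optimal values and an optimal policy of $(\widehat P,r)$. We write $\mathbf T$ for the Bellman optimality operator and $\widehat{\mathbf T}$ for its version based on one sample per pair.

### 1.2 Contributions of this paper

**A localized functional:** Let $\varphi^2=\operatorname{Var}(V^\star)$. For a scale $\ell\in[1,H]$, define
$$\kappa=\frac{1+\varphi^2/H}{\ell},\qquad \mathbf K=\operatorname{diag}(\kappa),\qquad \mathbf G=(\mathbf I+\mathbf K-\gamma\mathbf P^{\pi^\star})^{-1},$$
and
$$\nu_\ell^2=\Big\|\operatorname{Var}\big(\mathbf G(\widehat{\mathbf T}Q^\star-\mathbf TQ^\star)\big)\Big\|_\infty=\gamma^2\max_z\sum_{z'}\mathbf G(z,z')^2\varphi^2(z'). \tag{1}$$
With $\mathbf K=0$, this is the square of the functional $\nu$ of [KXWJ21]. The matrix $\mathbf K$ stops the optimal chain once it has run for about $\ell$ steps or accumulated variance of about $H\ell$. The Neumann series for $\mathbf G$ shows that its entries are nonnegative and decrease as $\mathbf K$ grows. In particular, $\nu_\ell\le\nu$.

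The intuition is as follows. A policy with loss $\varepsilon$ can afford $\varepsilon/\Delta$ mistakes, or one in every $\ell=H\Delta/\varepsilon$ steps. Between mistakes it follows the optimal chain and collects noise of size $\nu_\ell/\sqrt N$. If this noise is smaller than $\Delta$, it cannot make such frequent mistakes look profitable.

**Upper and lower bounds:** Theorem 2 makes this precise for every MDP: up to a logarithm, $\nu_\ell^2/\Delta^2+H^2/\varepsilon$ samples give accuracy $\varepsilon$. Theorem 1 gives matching minimax lower bounds for every recurrence profile, and also for MDPs without rare transitions. Both theorems cover value estimation and policy learning.

**Notation:** The symbols $c,c_0,c_1$ denote positive universal constants, and $c$ may change from line to line. The relations $\lesssim$, $\asymp$ and $O(\cdot)$ hide only universal constants. Inequalities between vectors are entrywise.

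## 2 Main results

### 2.1 Gap-dependent lower bounds

A *profile* is a nondecreasing function $g:[1,H]\to[1,\infty)$ such that $g(1)=1$ and $g(T)/T$ is nonincreasing. We consider two kinds of classes. Both consist of MDPs with gap at least $\Delta$.

**Setting REC:** A profile $g$ is given. At every state $x$ where the optimal action has a random outcome, the optimal chain $(X_j)$ satisfies
$$\sum_{j=0}^{T-1}\mathbb P(X_j=x\mid X_0=x)\le g(T)\qquad\text{for all integers }1\le T\le H.$$

**Setting MIN:** A number $p\in[1/H,1/5]$ is given, and every nonzero transition probability is at least $p$. To this class we assign the profile $g(T)=\min\{T,\sqrt{T/p}\}$.

The second condition is common in the analysis of stochastic games and in verification; see, e.g., [Cha11]. It places no restriction on how often states are revisited.

For either class, let $N_{\rm val}(\varepsilon)$ be the least $N$ for which some procedure estimates $Q^\star$ to $\ell_\infty$-error $\varepsilon$ with probability at least $9/10$ on every member. Define $N_{\rm pol}(\varepsilon)$ in the same way for finding a policy with $\|V^\star-V^\pi\|_\infty\le\varepsilon$. Set
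$$N^\star(\varepsilon)=\frac{H^2\,g(H\Delta/\varepsilon)}{\varepsilon\,\Delta}.$$

**Theorem 1.** *Suppose that $|\mathcal X|\ge c_1H$ and $\Delta\le\varepsilon\le\min\{H\Delta,\ c_0H/\log^3H\}$. In either setting REC or MIN,*
$$N_{\rm pol}(\varepsilon)\ge c\,N^\star(\varepsilon)\qquad\text{and}\qquad N_{\rm val}(\varepsilon)\ge \frac{c\,N^\star(\varepsilon)}{\log^3H}.$$

We prove this theorem in Section 3.

#### Exploring the range of rates

Corollary 1 below shows that these bounds are attained up to logarithms. Some cases of the formula are as follows.

| Class | $g(T)$ | $N^\star(\varepsilon)$ | Decay of the error |
|---|---|---|---|
| All MDPs with gap at least $\Delta$ | $T$ | $H^3/\varepsilon^2$ | $N^{-1/2}$ |
| Recurrence exponent $a\in(0,1)$ | $T^a$ | $H^{2+a}/(\varepsilon^{1+a}\Delta^{1-a})$ | $N^{-1/(1+a)}$ |
| No returns | $1$ | $H^2/(\varepsilon\Delta)$ | $N^{-1}$ |
| MIN, for $\varepsilon\le pH\Delta$ | $\sqrt{T/p}$ | $H^{5/2}/(\varepsilon^{3/2}\sqrt{p\Delta})$ | $N^{-2/3}$ |

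The first row says that a gap alone gives no improvement in this range. The other rows describe its value in combination with the dynamics.

**Example 1 (The two ends do not determine the middle).** The profiles $\max\{1,T/\sqrt H\}$ and $\min\{T,\sqrt H\}$ agree at $T=1$ and at $T=H$. Their values of $N^\star$ therefore agree at $\varepsilon=H\Delta$ and at $\varepsilon=\Delta$. At $\varepsilon=\sqrt H\Delta$, they differ by a factor of $\sqrt H$.

### 2.2 Instance-dependent upper bounds

We analyze the plug-in estimator and variance-reduced $Q$-learning (VR-QL) [Wai19, KXWJ21]. An epoch of VR-QL starts at $Q_1=\bar Q$, forms an average $\bar{\mathbf T}$ of $N$ fresh empirical operators, and uses $N$ further operators for the updates
$$Q_{j+1}=(1-\alpha_j)Q_j+\alpha_j\big\{\widehat{\mathbf T}_jQ_j-\widehat{\mathbf T}_j\bar Q+\bar{\mathbf T}\bar Q\big\},\qquad \alpha_j=\frac1{1+(1-\gamma)j}.$$
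Its last iterate starts the next epoch. For $\delta\in(0,1)$, write $L=\log(4DN/\delta)$.

**Theorem 2.** *Consider any MDP with gap at least $\Delta$, and any $\ell\in[1,H]$ such that*
$$N\ge c_1L\Big(\frac{\nu_\ell^2}{\Delta^2}+\frac{H\ell}{\Delta}\Big). \tag{2}$$
*Define*
$$\varepsilon_\ell=\frac H\ell\,\nu_\ell\sqrt{\frac LN}+\frac{H^2L}{N}.$$

*(a) With probability at least $1-\delta$, the plug-in estimator satisfies*
$$\max\big\{\|\widehat Q-Q^\star\|_\infty,\ \|V^\star-V^{\widehat\pi}\|_\infty\big\}\le c\,\varepsilon_\ell.$$

*(b) If also $N\ge c_1LH^3$, then $k$ epochs of VR-QL started at zero give $\ell_\infty$-error at most $c\,\varepsilon_\ell+16^{-k}H$, with probability at least $1-k\delta$.*

See Section 4 for the proof. Neither procedure needs to know $\ell$ or $\Delta$.

At $\ell=H$, part (a) gives the instance-optimal leading term $\nu\sqrt{L/N}$ of [KXWJ21]. The required sample size is $\nu^2/\Delta^2+H^2/\Delta$, up to a logarithm, in place of $H^3/\Delta^2$. Smaller values of $\ell$ extend the guarantee to samples too small to identify $\pi^\star$.

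**Comparing the upper and lower bounds:** The following estimate, proved in Appendix C, connects the two theorems.

**Proposition 1.** *In either setting REC or MIN, $\nu_\ell^2\le10H\ell\,g(\ell)$ for all $\ell\in[1,H]$.*

**Corollary 1.** *In either setting, let $\Delta\le\varepsilon\le H\Delta$. If $N\ge cLN^\star(\varepsilon)$, then the plug-in estimator has value error and policy loss at most $\varepsilon$ with probability at least $1-\delta$. Hence, under the conditions of Theorem 1, both $N_{\rm val}(\varepsilon)$ and $N_{\rm pol}(\varepsilon)$ equal $N^\star(\varepsilon)$ up to logarithmic factors.*

*Proof.* Take $\ell=H\Delta/\varepsilon$, so that $N^\star=H\ell g(\ell)/\Delta^2$. If $N\ge CLN^\star$ for a large constant $C$, then Proposition 1 gives (2). It also gives $\varepsilon_\ell\lesssim(H/\ell)\Delta/\sqrt C=\varepsilon/\sqrt C$. ∎

## 3 Proof of Theorem 1

The hard instances contain $n$ states called *junctions*, each with two actions $0$ and $1$. Every other state has one action, and all rewards lie in $[0,1]$.

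To fit our model, we make unused states absorbing. We fill out each action set with copies of an existing action whose reward is lowered by $1$. These copies have gap at least $1$, and replacing a copy by its original only improves a policy. We may therefore identify policies with vectors $\pi\in\{0,1\}^n$.

**Lemma 1.** *Fix either setting, a scale $\ell\in[1,H]$, and $0<\omega\le\omega_0$, where $\omega_0$ is a small universal constant. There are an integer $n\le2H$ and MDPs $\mathcal P_t$, $t\in[-1,1]^n$, with common rewards and $O(H)$ states, that satisfy the condition on transitions of that setting and have the following properties.*

*(a) The gap of $\mathcal P_t$ is at least $\min\{1,\ c\,\omega\ell\min_i|t_i|\}$.*

*(b) There are a state $x_0$, a number $h_0$, and weights $0\le b_i\lesssim\omega H/n$ with $B:=\sum_ib_i\gtrsim\omega H$, such that for all $t$ and $\pi$,*
$$V^\pi(x_0)=h_0+\sum_ib_it_i\pi(i)+O(\omega^2H).$$

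*(c) The data whose law depends on $t$ form $n$ independent blocks. Block $i$ is an i.i.d. sample of size $k$ with density $1+t_i\chi$ relative to a fixed law. Under that law,*
$$\mathcal I:=k\,\mathbb E\chi^2\lesssim\frac{N\omega^2\ell}{Hg(\ell)}.$$

For value estimation we also use priors with matching moments, following [LNS99, CL11].

**Lemma 2.** *(a) Let two priors for $t_i$ on $[-1,1]$ have equal moments of all orders below $M$, where $M\ge1$. If $\mathcal I\le1$, the resulting laws of block $i$ have total variation distance at most $\sqrt{2\mathcal I^M/M!}$.*

*(b) For each even $M\ge4$, there are two such priors, supported on $\{1/(4M)\le|t|\le1\}$, under which the means of $t_+$ differ by at least $cM^{-3/2}$.*

Both lemmas are proved in Appendix A. We apply them with $\ell=H\Delta/\varepsilon$. Below, $C$ is a large universal constant, and $c_0$ is chosen small after $C$.

### 3.1 Policy learning

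We use Assouad's argument. Take $\omega=C\varepsilon/H$, and draw $t$ uniformly from $\{-1,1\}^n$. Since $\omega\ell=C\Delta$, every such instance has gap at least $\Delta$. Moreover, $\mathcal I\lesssim C^2N/N^\star$.

If $N\le cN^\star$ with $c$ small, then $\mathcal I\le1/8$. By Lemma 2(a) with $M=1$ and independence of the blocks, any output policy $\pi$ satisfies
$$\mathbb P\big(\pi(i)\ne\mathbb 1\{t_i>0\}\big)\ge\tfrac14\qquad\text{for each }i.$$
The total weight of the wrong decisions lies in $[0,B]$ and has mean at least $B/4$. It is therefore at least $B/8$ with probability at least $1/7$. On this event, Lemma 1(b) gives
$$V^\star(x_0)-V^\pi(x_0)\ge B/8-O(\omega^2H)>\varepsilon.$$
This proves the first claim.

### 3.2 Value estimation

An $\varepsilon$-accurate estimate of $Q^\star$ yields one of $V^\star(x_0)$. Maximizing over $\pi$ in Lemma 1(b) gives
$$V^\star(x_0)=h_0+F(t)+O(\omega^2H),\qquad F(t)=\sum_ib_i(t_i)_+. \tag{3}$$
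Put $M=8\lceil\log_2H\rceil$.

First suppose that $n\le CM^3$. Take $\omega=C\varepsilon/H$, and compare $t\equiv1$ with $t\equiv-1$. By (3), the two values differ by more than $2\varepsilon$. Treating all the blocks as one, Lemma 2(a) bounds the total variation distance by $\sqrt{2n\mathcal I}\le1/2$ whenever $N\le cN^\star/M^3$. No estimator can then succeed with probability $9/10$ on both instances.

Now suppose that $n>CM^3$. Take $\omega=CM^{3/2}\varepsilon/H$, and draw the $t_i$ independently from one of the two priors in Lemma 2(b). Every resulting instance has gap at least $\min\{1,cC\sqrt M\Delta\}\ge\Delta$.

If $N\le cN^\star/M^3$, then $\mathcal I\le1$. The two laws of the full data are then within total variation distance $n\sqrt{2/M!}\le1/4$.

The two means of $F$ differ by some $\sigma\gtrsim\omega HM^{-3/2}=C\varepsilon$. Our choices of $C$ and $c_0$ ensure that:

- $\varepsilon\le\sigma/10$;
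- the standard deviation of $F$, which is $O(\omega H/\sqrt n)$, is at most $\sigma/20$;
- the remainder in (3) is at most $\sigma/10$, because $\omega M^{3/2}\lesssim Cc_0$.

By Chebyshev's inequality, $F$ is within $\sigma/5$ of its mean with probability at least $15/16$. A successful estimator would therefore identify the prior with error probability at most $\frac1{10}+\frac1{16}$ under each hypothesis. This contradicts the total variation bound. ∎

## 4 Proof of Theorem 2

Since $(\mathbf I+\mathbf K-\gamma\mathbf P^{\pi^\star})\mathbf 1\ge\kappa$ and $\mathbf G\ge0$, we have
$$\mathbf G\kappa\le1,\qquad \mathbf G\mathbf 1\le\ell,\qquad \mathbf G\varphi^2\le H\ell. \tag{4}$$
We also need a one-sided form of the total variance bound of [AMK13], proved in Appendix B.

**Lemma 3.** *Let $\|f\|_\infty\le b$ and $d\ge0$. Suppose that $\gamma Pf(z)\le f(x)+d(z)$ for all pairs $z=(x,\pi(x))$. Then*
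$$\mathbf U^\pi\operatorname{Var}(f)\le9b^2+4b\,\mathbf U^\pi d.$$

Taking $f=V^\star$, $b=H$ and $d=1$ gives $\mathbf U^\pi\varphi^2\le13H^2$. Hence $\mathbf U^\pi\kappa\le14H/\ell$ for *every* policy $\pi$.

The main step is the next lemma, in which a single vector $\mathbf G\xi$ controls the noise under all policies at once. The resolvent decomposition is in the spirit of [KV86]. Absorbing noise into the excess loss is familiar from margin arguments in classification [MN06].

**Lemma 4.** *Suppose that $\|\mathbf G\xi\|_\infty\le w$. Then for every policy $\pi$,*
$$|\mathbf U^\pi\xi|\le\frac{15H}{\ell}\,w+\frac{2w}{\Delta}\,(Q^\star-Q^\pi)\qquad\text{and}\qquad\mathbf U^\pi|\xi|\le16Hw.$$

*Proof.* Let $W=\mathbf G\xi$. By the definition of $\mathbf G$,
$$\xi=(\mathbf I-\gamma\mathbf P^\pi)W+\mathbf KW+\gamma(\mathbf P^\pi-\mathbf P^{\pi^\star})W.$$
After applying $\mathbf U^\pi$, the first two terms are at most $w$ and $14Hw/\ell$ in absolute value.

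For the third term, the gap condition gives, at every state $y$,
$$|W(y,\pi(y))-W(y,\pi^\star(y))|\le\frac{2w}\Delta\big(V^\star(y)-Q^\star(y,\pi(y))\big).$$
Average over $y\sim P_z$ and use the identity $\gamma\mathbf U^\pi(\mathbf P^{\pi^\star}-\mathbf P^\pi)Q^\star=Q^\star-Q^\pi$. This proves the first claim. The second follows from $|\xi|\le(2+\kappa)w$. ∎

### 4.1 Proof of Theorem 2(a)

Write
$$e=\widehat V-V^\star,\qquad\xi=\gamma(\widehat P-P)V^\star,\qquad\zeta=\gamma(\widehat P-P)e.$$
By (1) and (4), each entry of $\mathbf G\xi$ is a sum of independent centered terms bounded by $2H\ell/N$, with total variance at most $\nu_\ell^2/N$. Bernstein's inequality and a union bound give, with probability at least $1-\delta/2$,
$$\|\mathbf G\xi\|_\infty\le w:=c\Big(\nu_\ell\sqrt{\frac LN}+\frac{H\ell L}N\Big). \tag{5}$$
Condition (2) ensures that $w\le\Delta/4$. Put $\eta=15Hw/\ell$, so that $\eta\asymp\varepsilon_\ell$.

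The empirical Bellman equation can be written as $\widehat Q=r+\xi+\zeta+\gamma P\widehat V$. Thus $\widehat Q$ and $\widehat\pi$ are optimal for the MDP with the true transitions and reward $r+\xi+\zeta$. Define
$$Z=\max_{\pi\in\{\pi^\star,\widehat\pi\}}\big\|\mathbf U^\pi|\zeta|\big\|_\infty,\qquad E=\eta+Z.$$
By optimality and Lemma 4,
$$Q^\star-E\le\mathbf U^{\pi^\star}(r+\xi+\zeta)\le\widehat Q=Q^{\widehat\pi}+\mathbf U^{\widehat\pi}(\xi+\zeta)\le Q^\star-\tfrac12(Q^\star-Q^{\widehat\pi})+E. \tag{6}$$
Hence $\|\widehat Q-Q^\star\|_\infty\le E$ and $\|Q^\star-Q^{\widehat\pi}\|_\infty\le4E$. Since $\widehat\pi$ is greedy for $\widehat Q$, we also have $V^\star(x)-Q^\star(x,\widehat\pi(x))\le2E$. Therefore $\|V^\star-V^{\widehat\pi}\|_\infty\le6E$.

It remains to show that $E\lesssim\eta$. We use the following consequence of the absorbing-state construction of [AKY20], proved in Appendix B.

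**Lemma 5.** *With probability at least $1-\delta/2$, we have $|\zeta|\lesssim\sqrt{L\operatorname{Var}(e)/N}+HL/N$.*

We have $\widehat Q-Q^\star=\xi+\zeta+\gamma Pe$ and
$$(\widehat Q-Q^\star)(x,\pi^\star(x))\le e(x)\le(\widehat Q-Q^\star)(x,\widehat\pi(x)).$$
Lemma 3 therefore applies to $(\pi,f)=(\pi^\star,e)$ and to $(\pi,f)=(\widehat\pi,-e)$, with $b=E$ and $d=|\xi|+|\zeta|$. For both policies, Lemma 4 gives $\mathbf U^\pi d\le16Hw+Z\le2\ell E$, and so
$$\mathbf U^\pi\operatorname{Var}(e)\le17\ell E^2.$$
Lemma 5 and the Cauchy–Schwarz inequality now yield
$$Z\le c\sqrt{\frac{LH\ell}N}\,E+c\,\frac{H^2L}N.$$
Since $\Delta\le1$, condition (2) makes the first term at most $E/2$. The second term is $O(\eta)$. Thus $E\lesssim\eta$, as required. ∎

### 4.2 Proof of Theorem 2(b)

Consider an epoch with input $\bar Q$, and let $\widetilde Q$ be the fixed point of $Q\mapsto\mathbf TQ-\mathbf T\bar Q+\bar{\mathbf T}\bar Q$. We use the following known bound [KXWJ21, Lemma 6]; see also [Wai19]. If $N\ge c_1LH^3$, then with probability at least $1-\delta/4$,
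$$\|Q_{N+1}-\widetilde Q\|_\infty\le\tfrac1{33}\big(\|\bar Q-Q^\star\|_\infty+\|\widetilde Q-Q^\star\|_\infty\big).$$

Let $\widehat P$ be the empirical kernel underlying $\bar{\mathbf T}$, and let $\bar V(x)=\max_u\bar Q(x,u)$. Then $\widetilde Q$ is the optimal $Q$-function for $(P,r+\xi+\zeta)$, where now $\zeta=\gamma(\widehat P-P)(\bar V-V^\star)$.

Since $\widehat P$ is independent of $\bar V$, Hoeffding's inequality gives $H\|\zeta\|_\infty\le\|\bar Q-Q^\star\|_\infty/33$ with probability at least $1-\delta/4$. The derivation of (6) is valid for any $\zeta$. On the event (5), it gives
$$\|\widetilde Q-Q^\star\|_\infty\le\eta+\tfrac1{33}\|\bar Q-Q^\star\|_\infty.$$
Combining these bounds, $\|Q_{N+1}-Q^\star\|_\infty\le\frac1{16}\|\bar Q-Q^\star\|_\infty+2\eta$. Iterating over the epochs proves the claim. ∎

## 5 Discussion

We have determined what an action gap is worth before the optimal policy can be identified. The worst-case complexity $H^3/\varepsilon^2$ is multiplied by $g(\ell)/\ell$, the frequency of returns over the time $\ell=H\Delta/\varepsilon$ between affordable mistakes. MDPs without rare transitions obey the same law as chains with the recurrence of a one-dimensional random walk. The plug-in estimator attains all of these rates without tuning.

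Some questions remain open. Our upper bound holds instance by instance, whereas the lower bounds are minimax over classes with at least $c_1H$ states. We have not determined the sharp logarithmic factors. The guarantee for VR-QL concerns only values and requires $N\gtrsim H^3$, and it would be useful to have a model-free method for the whole range.

## A Auxiliary lemmas for Theorem 1

In both constructions, each action at a junction leads deterministically into its own set of states, called a *lane*. We write $h=Hr$. The Bellman equation for $e=V^\pi-h$ is then
$$e=\gamma(Ph-h)+\gamma Pe, \tag{7}$$
where $P$ denotes the transition matrix of $\pi$.

### A.1 Proof of Lemma 1 in setting REC

Abbreviate $g=g(\ell)$, and set
$$n=\lceil H/\ell\rceil,\qquad m=\lceil2\ell/g\rceil\le3\ell/g,\qquad q=\frac m{6H}\le\frac12.$$
There are junctions $1,\dots,n$, an absorbing state $n+1$, and two further absorbing states with rewards $1$ and $0$. All other rewards equal $1/2$.

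Action $u$ at junction $i$ leads to the first state of a deterministic path with $m$ states. From the last state of the path, the chain moves:

- to the states with rewards $1$ and $0$, with probabilities $q(1+u\omega t_i)/2$ and $q(1-u\omega t_i)/2$;
- to state $i+1$, with probability $(1-q)/g$;
- to the first state of the path otherwise.

There are $O(H)$ states in total.

**The recurrence condition.** Only the last state of a lane has a random outcome. Its expected number of visits in $T$ steps is at most $\min\{\lceil T/m\rceil,g\}$. This is at most $g(T)$ if $T\le m$ or $T\ge\ell$. For $m<T<\ell$, it is at most $2T/m\le Tg/\ell\le g(T)$.

**Properties (a)–(c).** The term $Ph-h$ in (7) equals $u\,m\omega t_i/12$ at the last state of lane $(i,u)$ and vanishes elsewhere. After the lane is chosen, the expected discounted number of visits to that state is
$$\frac{\gamma^m}{1-\gamma^m(1-q)(1-1/g)}\asymp g.$$
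Indeed, $\gamma^m\gtrsim1$, and the denominator lies between $1/g$ and $m/H+q+1/g\le5/g$.

The discounted probability $\lambda$ of passing from $i$ to $i+1$ depends on neither $u$ nor $t$. Jensen's inequality for the geometric number of passes gives
$$\lambda\ge\gamma\big(\gamma^m(1-q)\big)^g\ge \exp(-9\ell/H).$$
It follows that, for some $\alpha\asymp\omega\ell$,
$$Q^\pi(i,1)-Q^\pi(i,0)=\alpha t_i,\qquad V^\pi(1)=\frac H2+\alpha\sum_i\lambda^{i-1}t_i\pi(i).$$
Since $\lambda^n\gtrsim1$, this proves (a) and (b). Part (c) holds with $k=N$ and $\mathbb E\chi^2=q\omega^2$. ∎

### A.2 Proof of Lemma 1 in setting MIN

We may assume that $\ell\ge1/p$. Otherwise, replacing $\ell$ by $1/p$ strengthens (a) and leaves $\ell/g(\ell)=1$ unchanged. Set
$$m=\lceil\sqrt{p\ell}\,\rceil,\qquad n=\lceil\sqrt{H/\ell}\,\rceil,$$
so that $p\ell\le m^2\le4p\ell$ and $n^2\asymp H/\ell$.

Each state has a position $j\in\{0,\dots,(n+1)m\}$ and reward $j/((n+1)m)$. For $0\le i\le n+1$, state $i$ has position $im$. States $0$ and $n+1$ are absorbing, and states $1,\dots,n$ are the junctions.

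Lane $(i,u)$ has one state at each position strictly between $(i-1)m$ and $(i+1)m$. It is entered at its center, and its two ends lead to states $i\pm1$. Within a lane, the kernel $P_\beta$ moves right with probability $2p(1+\beta)$, moves left with probability $2p(1-\beta)$, and otherwise stays put. We take $\beta=u\omega t_i/(nm)$.

For $\omega\le1/4$, every nonzero probability is at least $p$. There are $O(nm)=O(H)$ states. Part (c) holds with $k=(2m-1)N$ and $\mathbb E\chi^2=4p\omega^2/(nm)^2\le4\omega^2/H$, because $m\le2\ell/g(\ell)$.

We now prove (a) and (b). Write $\nabla$ for a first difference. For a function $f$ on an integer interval $[a,a']$, we will use
$$\|\nabla f\|_\infty\le\frac{|f(a')-f(a)|}{a'-a}+(a'-a)\|\nabla^2f\|_\infty. \tag{8}$$

**Time spent in a lane.** Index a lane by $|j|<m$. Let $\Gamma_\beta\ge0$ be the inverse of $\mathbf I-\gamma P_\beta$ with zero boundary values at $\pm m$. For $\psi(j)=m^2-j^2$,
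$$(\mathbf I-\gamma P_\beta)\psi=\gamma(4p+8p\beta j)+\psi/H\in[p,10p].$$
Hence $\psi/(10p)\le\Gamma_\beta\mathbf 1\le\psi/p\le4\ell$. In particular, $\tau:=\Gamma_0\mathbf 1$ satisfies $\tau(0)\asymp\ell$.

**Values at the junctions.** Fix $t$ and $\pi$. Let $e_i$ be the value of $e$ at state $i$, so that $e_0=e_{n+1}=0$. Put
$$a_i=Q^\pi(i,1)-Q^\pi(i,0),\qquad A=\omega\ell+\max_i|a_i|.$$
Lane $(i,0)$ is symmetric and has $Ph=h$. Thus (7) gives
$$e_i=\lambda(e_{i-1}+e_{i+1})+\pi(i)a_i,\qquad 0\le1-2\lambda=\frac{1+\gamma\tau(0)}H\lesssim\frac1{n^2}. \tag{9}$$
Write the solution as $e_i=\sum_{i'}\Lambda(i,i')\pi(i')a_{i'}$, where $\Lambda$ depends on neither $t$ nor $\pi$.

The matrix $\Lambda$ is nonnegative and is dominated by the Green function of simple random walk killed at $0$ and $n+1$. Its entries are therefore at most $n$, which gives $|e_i|\le n^2A$. By (9), the second differences of $(e_i)$ are $O(A)$. By (8), $|e_{i+1}-e_i|\lesssim nA$.

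**The advantages.** Let $v^0$ and $v^1$ be the restrictions of $e$ to the two lanes at junction $i$, with boundary values $e_{i\pm1}$. By (7),
$$v^0=\gamma P_0v^0,\qquad v^1=\rho t_i+\gamma P_\beta v^1,\qquad \rho=\frac{4\gamma p\,\omega H}{n(n+1)m^2}\asymp\omega,$$
where $\beta=\omega t_i/(nm)$.

The function $\tilde v=v^0+\rho t_i\tau$ has the same boundary values and solves $\tilde v=\rho t_i+\gamma P_0\tilde v$. Equivalently, $2\gamma p\nabla^2\tilde v=\tilde v/H-\rho t_i$. Since $\|\tilde v\|_\infty\lesssim n^2A$, we get $\|\nabla^2\tilde v\|_\infty\lesssim A/m^2$. Then (8) gives $\|\nabla\tilde v\|_\infty\lesssim nA/m$. Consequently,
$$|v^1-\tilde v|=\big|\gamma\Gamma_\beta(P_\beta-P_0)\tilde v\big|\lesssim\ell\cdot p|\beta|\cdot\frac{nA}m\lesssim\omega|t_i|A.$$

Now $a_i=\gamma(v^1(0)-v^0(0))$. With $\alpha=\gamma\rho\tau(0)\asymp\omega\ell$, we have shown that $|a_i-\alpha t_i|\lesssim\omega|t_i|A$. For small $\omega_0$, maximizing over $i$ gives $A\lesssim\omega\ell$, and hence
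$$a_i=\alpha t_i\,(1+O(\omega)). \tag{10}$$
Applying (10) to an optimal policy proves (a).

For (b), take $x_0=\lceil n/2\rceil$, $h_0=h(x_0)$ and $b_i=\alpha\Lambda(x_0,i)\lesssim\omega H/n$. The expansion follows from (9) and (10). Finally, the function $\phi(i)=i(n+1-i)$ satisfies
$$\phi(i)-\lambda\big(\phi(i-1)+\phi(i+1)\big)=2\lambda+(1-2\lambda)\phi(i)\lesssim1.$$
Thus $\Lambda\mathbf 1(x_0)\gtrsim\phi(x_0)\gtrsim n^2$, and $B\gtrsim\omega H$. ∎

### A.3 Proof of Lemma 2

(a) Let $\mathcal L_t$ be the likelihood ratio of a block relative to $t=0$. Then $\mathbb E[\mathcal L_t\mathcal L_{t'}]=(1+tt'\,\mathbb E\chi^2)^k$. Let $s_j\in[-2,2]$ be the difference between the $j$th moments of the priors. By the Cauchy–Schwarz inequality,
$$4\,\mathrm{TV}^2\le\sum_{j}\binom kj(\mathbb E\chi^2)^js_j^2\le4\sum_{j\ge M}\frac{\mathcal I^j}{j!}\le\frac{8\,\mathcal I^M}{M!}.$$

(b) Let $Y\sim\mathrm{Bin}(M,\frac12)$ be conditioned to be even or to be odd, and put $t=(Y-M/2-1/4)/M$. The two expectations of a function $f(Y)$ differ by $2^{1-M}\nabla^Mf(0)$. This vanishes for polynomials of degree below $M$.

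For $f(y)=(y-M/2-1/4)_+$, the forward second difference equals $3/4$ at $M/2-1$, equals $1/4$ at $M/2$, and vanishes elsewhere. Hence
$$|\nabla^Mf(0)|=\frac34\binom{M-2}{M/2-1}-\frac14\binom{M-2}{M/2}\ge\frac12\binom{M-2}{M/2-1}\gtrsim\frac{2^M}{\sqrt M}.$$
Since $t_+=f(Y)/M$, the claim follows. ∎

## B Auxiliary lemmas for Theorem 2

### B.1 Proof of Lemma 3

Let $h=b-f\in[0,2b]$. At a pair $z=(x,\pi(x))$, the hypothesis gives $Ph(z)\ge h(x)-d(z)-b/H$. By convexity of the square,
$$(Ph(z))^2\ge h(x)^2-4b\,\big(d(z)+b/H\big).$$
Therefore
$$\operatorname{Var}(f)(z)\le\gamma P(h^2)(z)-h(x)^2+4b\,d(z)+8b^2/H.$$
Take the expected discounted sum along a trajectory of $\pi$, from time $1$ onward. The first two terms telescope to a nonpositive quantity. The variance at time $0$ is at most $b^2$, and the claim follows. ∎

### B.2 Proof of Lemma 5

Fix $z=(x,u)$. For $s\in[-H,H]$, let $V_s$ be the optimal value function of the empirical MDP after $x$ is made absorbing with reward $s/H$. This function is independent of the samples at $z$. It satisfies $\|V_s\|_\infty\le H$ and $\|V_s-V_{s'}\|_\infty\le|s-s'|$. For $s=\widehat V(x)$, the function $\widehat V$ solves the modified Bellman equation, so $V_s=\widehat V$.

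Apply Bernstein's inequality to $(\widehat P_z-P_z)(V_s-V^\star)$, with a union bound over $z$ and over a grid of values of $s$ with spacing $H/N$. Moving from the nearest grid point to $\widehat V(x)$ changes this deviation by at most $2H/N$, and the corresponding standard deviation by at most $H/N$. Both changes are absorbed in the term $HL/N$. ∎

## C Proof of Proposition 1

Write $\mathbf P=\mathbf P^{\pi^\star}$.

**Setting REC.** Since $\kappa\ge1/\ell$, we have $\mathbf G\le\sum_{j\ge0}(1+1/\ell)^{-j}\mathbf P^j$. A pair $z'$ with a suboptimal action can be visited only at time $0$, so $\mathbf G(z,z')\le1$.

For any other pair with $\varphi(z')>0$, divide time into blocks of length $\lfloor\ell\rfloor$. By the strong Markov property, each block contains at most $g(\ell)$ expected visits to $z'$. The weight decreases by a factor of at least $3/2$ from one block to the next. Hence $\mathbf G(z,z')\le3g(\ell)$. Combining this with (1) and (4) gives $\nu_\ell^2\le3H\ell g(\ell)$.

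**Setting MIN.** Here $\mathbf G(z,z')$ can be of order $\ell$. We instead bound the product $\mathbf G(z,z')\varphi(z')$, by a discrete form of Tanaka's formula. We use
$$\mathbf G(\gamma\mathbf P-\mathbf I)=\mathbf{GK}-\mathbf I\qquad\text{and}\qquad|PV^\star-Q^\star|\le2. \tag{11}$$

Fix $z$ and put $q_0=Q^\star(z)$. The function $f=(Q^\star-q_0)^2$ satisfies $(\gamma\mathbf P-\mathbf I)f\le\varphi^2+8H$. By (4) and (11), $\mathbf{GK}f(z)\le9H\ell$. Since $\mathbf{GK}$ is substochastic,
$$\mathbf{GK}|Q^\star-q_0|(z)\le3\sqrt{H\ell}. \tag{12}$$

Next fix $z'$, put $a=PV^\star(z')$, and define
$$\theta(v)=(v-a)_+-(q_0-a)_+,\qquad J=P\big(\theta(V^\star)\big)-\theta(PV^\star).$$
The function $\theta$ is convex and $1$-Lipschitz, with $\theta(q_0)=0$. Hence
$$0\le J\le(\gamma\mathbf P-\mathbf I)\theta(Q^\star)+4.$$
Applying $\mathbf G$ and using (4), (11) and (12), we obtain
$$\mathbf G(z,z')J(z')\le\mathbf GJ(z)\le3\sqrt{H\ell}+4\ell\le7\sqrt{H\ell}.$$

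Under $P_{z'}$, the positive and negative parts of $V^\star-a$ both have mean $J(z')$. Since every nonzero probability is at least $p$,
$$\varphi^2(z')\le\frac1p\sum_y\big(P_{z'}(y)(V^\star(y)-a)\big)^2\le\frac{2J(z')^2}p.$$
Thus $\mathbf G(z,z')\varphi(z')\le10\sqrt{H\ell/p}$ for all $z'$. By (4) and the Cauchy–Schwarz inequality, $\mathbf G\varphi\le\ell\sqrt H$. Multiplying these two bounds gives
$$\nu_\ell^2\le10H\ell\sqrt{\ell/p}.$$
The bound $\nu_\ell^2\le H\ell^2$ follows directly from (4), which completes the proof. ∎

## References

[AKY20] A. Agarwal, S. Kakade and L. F. Yang, *Model-based reinforcement learning with a generative model is minimax optimal*, COLT, 2020.

[AMK13] M. G. Azar, R. Munos and H. J. Kappen, *Minimax PAC bounds on the sample complexity of reinforcement learning with a generative model*, Machine Learning 91 (2013).

[AP21] A. Al Marjani and A. Proutiere, *Adaptive sampling for best policy identification in Markov decision processes*, ICML, 2021.

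[BM24] M. Boveiri and P. Mohajerin Esfahani, *Variance-reduced cascade Q-learning: Algorithms and sample complexity*, arXiv:2408.06544.

[Cha11] K. Chatterjee, *Robustness of structurally equivalent concurrent parity games*, arXiv:1107.2009.

[CL11] T. T. Cai and M. G. Low, *Testing composite hypotheses, Hermite polynomials and optimal estimation of a nonsmooth functional*, Annals of Statistics 39 (2011).

[Far11] A.-m. Farahmand, *Action-gap phenomenon in reinforcement learning*, NeurIPS, 2011.

[HKU21] Y. Hu, N. Kallus and M. Uehara, *Fast rates for the regret of offline reinforcement learning*, COLT, 2021.

[KV86] C. Kipnis and S. R. S. Varadhan, *Central limit theorem for additive functionals of reversible Markov processes and applications to simple exclusions*, Communications in Mathematical Physics 104 (1986).

[KXWJ21] K. Khamaru, E. Xia, M. J. Wainwright and M. I. Jordan, *Instance-optimality in optimal value estimation: Adaptivity via variance-reduced Q-learning*, arXiv:2106.14352.

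[LNS99] O. Lepski, A. Nemirovski and V. Spokoiny, *On estimation of the $L_r$ norm of a regression function*, Probability Theory and Related Fields 113 (1999).

[LWC+20] G. Li, Y. Wei, Y. Chi, Y. Gu and Y. Chen, *Breaking the sample size barrier in model-based reinforcement learning with a generative model*, NeurIPS, 2020.

[LYL+23] X. Li, W. Yang, J. Liang, Z. Zhang and M. I. Jordan, *A statistical analysis of Polyak–Ruppert averaged Q-learning*, AISTATS, 2023.

[MKW+22] W. Mou, K. Khamaru, M. J. Wainwright, P. L. Bartlett and M. I. Jordan, *Optimal variance-reduced stochastic approximation in Banach spaces*, arXiv:2201.08518.

[MN06] P. Massart and É. Nédélec, *Risk bounds for statistical learning*, Annals of Statistics 34 (2006).

[Wai19] M. J. Wainwright, *Variance-reduced Q-learning is minimax optimal*, arXiv:1906.04697.

[WCD22] X. Wang, Q. Cui and S. S. Du, *On gap-dependent bounds for offline reinforcement learning*, NeurIPS, 2022.

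[ZC26] M. Zurek and Y. Chen, *Bellman residual bracketing: Resolving the sample complexity of discounted and average-reward RL*, arXiv:2611.19566.

[ZKB19] A. Zanette, M. J. Kochenderfer and E. Brunskill, *Almost horizon-free structure-aware best policy identification with a generative model*, NeurIPS, 2019.
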